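\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\tok}{\mathrm{tok}}
\newcommand{\tref}{\mathrm{ref}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\one}{\mathbf{1}}
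\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left|#1\right|}

\title{Distributionally Robust RLHF at Every Radius:\\
Worst-Case Guarantees for Transformer Rewards\\ from Randomly Edited Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally robust reinforcement learning from human feedback (RLHF) seeks a policy that performs well on prompts unlike those used in training. Existing guarantees depend on density ratios, feature coverage, or the probability of the rarest prompt. For text of length $H$, these can be exponentially bad in $H$. We remove all such conditions when the reward is a softmax transformer with analytic activations, bounded depth and bounded norms. Its width and positional encoding are arbitrary. We change only the data collection: before a comparison is labeled, one token on average is replaced at random. For every source distribution over a vocabulary $V$, we show that $(H|V|)^{O(\log(1/\varepsilon))}$ such comparisons yield a policy that is $\varepsilon$-optimal on \emph{every} prompt. The proof gives a transfer inequality: the worst-case error of a transformer reward model is at most a constant times its average error raised to the power $\Omega(1/\log(H|V|))$. We extend it to direct preference optimization, and we determine the order of the best exponent at each radius of a token-level distance between text distributions. Finally, we prove that every algorithm needs $H^{\Omega(\log(1/\varepsilon))}$ comparisons, even if it writes its own queries adaptively, and that the cost is superpolynomial as soon as the norm bound grows with $H$.
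\end{abstract}

\section{Introduction}
Reinforcement learning from human feedback (RLHF) fits a reward to pairwise comparisons and then tunes a language model against that reward~\cite{CLB17,OWJ22}. The comparisons come from one distribution of prompts, and the tuned model is used on many others. Mandal, Sasnauskas and Radanovi\'c~\cite{MSR25} therefore asked for a provable method, close to the existing pipeline, that keeps its performance under large prompt shifts. They optimize against a total variation (TV) ball around the source distribution by reweighting each minibatch. They also pose the problem of devising a distance that is suited to text.

Large shifts of text are hard to handle by reweighting. A TV ball of any positive radius can put mass on any single prompt, and the number of prompts is exponential in their length. Accordingly, the policy guarantee of \cite[Theorem 2]{MSR25} uses minibatches of size proportional to $1/\nu^2$, where $\nu$ is the probability of the rarest prompt. For prompts of $H_x$ tokens from a vocabulary $V$, we have $\nu\le|V|^{-H_x}$. Restricting to bounded density ratios avoids this cost, but it excludes most shifts of interest, because small differences in each token multiply along the text. Moreover, the analysis concerns linear rewards, while the rewards used in practice are transformers. We study the following question.
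\begin{quote}
\emph{Can a transformer reward, learned from \textbf{polynomially many comparisons} close to the source distribution, be trusted on \textbf{every prompt}?}
\end{quote}

\subsection{Our Contributions}
We answer this question for transformers with analytic activations and a fixed number of layers and heads: the answer is yes exactly when the norm bound stays bounded as the length grows. Let $H$ be the number of tokens in a comparison and let $K=H|V|$.
\begin{itemize}
\item \textbf{Worst-Case to Average-Case Reduction}: Take any source distribution and resample each token with probability $1/H$. If two bounded transformers differ by $\xi$ on average under the result, then they differ by $O(\xi^{\,c/\log K})$ on every input (Theorem~\ref{thm:transfer}). The proof rests on a bound on token interactions of all orders that depends on neither length nor width (Proposition~\ref{prop:transformer}).
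\item \textbf{Robust RLHF and DPO at Every Radius}: A signed reweighting of $K^{O(\log(1/\varepsilon))}$ edited comparisons gives a policy that is $\varepsilon$-optimal on every prompt, and hence for every ambiguity set (Theorem~\ref{thm:algorithm} and Corollary~\ref{cor:policy}). A worst-case guarantee also holds for any bounded transformer trained to small excess loss, by reward modeling or by direct preference optimization (DPO) (Theorems~\ref{thm:reward} and~\ref{thm:dpo}).
\item \textbf{A Distance for Text}: We measure shift by the rate $\eta$ at which tokens are handed to an adversary. The best transfer exponent at radius $\eta$ has order $\min\{1,\log(2/\eta)/\log H\}$ when $|V|\le H^{O(1)}$ (Theorem~\ref{thm:transfer} and Proposition~\ref{prop:sharp}). It is a positive constant even if about $H^{0.99}$ tokens are rewritten.
\item \textbf{Matching Lower Bounds}: For the TV-robust objective of~\cite{MSR25} at any fixed radius, every algorithm needs $H^{\Omega(\log(1/\varepsilon))}$ comparisons. This holds for transformers of width two and for arbitrary adaptive queries. At constant accuracy, the cost is superpolynomial if the norm bound $B$ tends to infinity, and exponential if $B\ge2\log H$ (Theorem~\ref{thm:lower}).
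\end{itemize}
The all-prompt results are asymptotic in $H$. The constant in the exponent of our upper bound is doubly exponential in the norm bound and the depth, and the lower bound shows that it must be at least exponential in the norm bound.

\subsection{Related Work}
Our starting point is~\cite{MSR25}, which builds on the minibatch method of Levy et al.~\cite{LCDS20}.\footnote{We do not use the minibatch bias bound of \cite[Lemma 1]{MSR25}, which fails for rare events. If the loss is the indicator of an event of probability $n^{-2}$, then the robust loss is at least the radius $\rho$, while its expected value on minibatches of size $n$ is at most $1/n$.} Xu et al.~\cite{XVP25} study DPO with Wasserstein and KL ambiguity sets, and Jin et al.~\cite{JHP26} reweight token spans within a minibatch. Jian and Yang~\cite{JY26} perturb prompts in embedding space. They assume uniform feature coverage and leave discrete token substitutions to future work. Li~\cite{Li26} relates the sample complexity of robust estimation to the growth of the divergence. None of these works gives a guarantee on all prompts at a cost polynomial in the length.

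A second line of work uses the structure of the model to go beyond density ratios. Hanneke and Kpotufe~\cite{HK19} introduced transfer exponents as an assumption, and we compute them for transformers. Kalavasis et al.~\cite{KZZ24} prove transfer inequalities for low-degree polynomials, including linear attention. Jia et al.~\cite{JRX25} treat additive rewards under state-action coverage.

Closest in aim is the work on recovery in the uniform norm. Dong and Ma~\cite{DM23} obtain polynomial bounds for Gaussian random fields on the sphere, and show that no such bounds hold for two-layer ReLU networks. Vyb\'iral~\cite{Vyb14} uses Taylor polynomials to obtain quasi-polynomial bounds for smooth functions with summable derivatives, given exact function values on a continuous domain. Our upper bound has the same form. It applies to deep transformers on discrete inputs, with noisy labels and any source, where the Taylor series cannot simply be truncated. For soft attention, Hahn~\cite{Hah20} bounds the influence of a single token. Levin and Chandrasekaran~\cite{LC26} bound worst-case error on long inputs by worst-case error on short inputs, and Furuya et al.~\cite{FHP26} prove in-distribution bounds that do not depend on the length.

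We borrow several tools. The proof of Proposition~\ref{prop:transformer} is a discrete form of Cauchy's method of majorants. The map in Lemma~\ref{lem:extrapolation} comes from Barvinok's interpolation method~\cite{Bar16}. Extrapolating from random inputs to a worst-case input is the idea behind random self-reducibility~\cite{Lip91}, and related estimators appear in population recovery~\cite{MS13}. Our distance adapts the local stochastic noise model of fault-tolerant computation~\cite{Got14}. Random token replacement~\cite{WPDN18} and relabeling of edited text~\cite{KHL20} are established practical techniques.

\section{Preliminaries}
Let $V$ be a finite vocabulary with $|V|\ge2$. A prompt is a string $x\in V^{H_x}$ and a response is a string $y\in V^{H_y}$, where $H_x,H_y\ge1$. A comparison is a string $z=(x,y,y')\in V^H$, with $H=H_x+2H_y$. We write $K=H|V|$. The source $\calD_\src$ is an arbitrary distribution on $V^H$, and we use the same symbol for its prompt marginal. Logarithms are natural.

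The margin of a reward $r$ is $m_r(z)=r(x,y)-r(x,y')$. Labels follow the Bradley--Terry model for a true reward $r^\star$. The label $o\in\{0,1\}$ of $z$ has mean $p^\star(z)=\sigma(m_{r^\star}(z))$, where $\sigma(u)=1/(1+e^{-u})$. Shifts change the distribution of $z$ and leave $p^\star$ fixed. We write $\calE(r;\calD)$ for the expected logistic loss of $r$ under $\calD$ minus that of $r^\star$.

For a reference policy $\pi_\tref$ and $\beta\ge0$, define the value and the regret on a prompt by
\[
v(\pi;x)=\E_{y\sim\pi(\cdot|x)}\Big[r^\star(x,y)-\beta\log\frac{\pi(y|x)}{\pi_\tref(y|x)}\Big],
\qquad \reg(\pi;x)=\max_{\pi'}v(\pi';x)-v(\pi;x).
\]
The policy $\pi_r$ maximizes this value on each prompt with $r$ in place of $r^\star$. For $\beta>0$ it is $\pi_r\propto\pi_\tref\,e^{r/\beta}$. The robust objective of~\cite{MSR25} and its suboptimality are
\[
v_\tv(\pi)=\inf_{\calD:\ \frac12\norm{\calD-\calD_\src}_1\le\rho}\E_{x\sim\calD}\,v(\pi;x),
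\qquad \gap_\rho(\pi)=\sup_{\pi'}v_\tv(\pi')-v_\tv(\pi).
\]

\begin{definition}[Bounded Transformer]\label{def:transformer}
Let $B\ge4$ and $L\ge1$. A \emph{$(B,L)$-transformer} maps a string $u$ to at most $L$ sequences of vectors, each with one vector per position. Each sequence $h$ is computed from $u$, or from earlier sequences $g,g'$, by one of the following operations.
\begin{enumerate}
\item \emph{Embedding}: $h_t=E_t(u_t)$, for arbitrary maps $E_t$ on $V$.
\item \emph{Affine map}: $h_t=W_tg_t+W_t'g_t'+b_t$.
\item \emph{Activation}: $h_t=\mathrm{act}(g_t)$ coordinatewise, where $|\mathrm{act}^{(n)}|\le n!\,B^n$ on $\R$ for all $n\ge1$.
\item \emph{Gating or normalization}: $h_t=g_t\odot g_t'$, or $h_t=g_t/\sqrt{1+\norm{g_t}^2}$.
\item \emph{Attention head}: for arbitrary fixed probability vectors $(p_{ts})_s$,
\[
h_t=\frac{\sum_sp_{ts}\exp(g_t^\top M_{ts}g_s)\,g_s}{\sum_sp_{ts}\exp(g_t^\top M_{ts}g_s)}.
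\]
\end{enumerate}
All matrices have operator norm at most $B$. On every input, all vectors $h_t$ have Euclidean norm at most $B$, and all logits $g_t^\top M_{ts}g_s$ lie in $[-B,B]$. The output is one coordinate of the last vector of the last sequence.
\end{definition}
The width is unrestricted. The weights $p_{ts}$ express any mask or positional bias, and the matrices $M_{ts}$ express rotary encodings. GELU, SiLU and $\tanh$ qualify by Cauchy's estimate, since their derivatives are bounded by $4$ on the strip $|\mathrm{Im}\,u|\le1$. ReLU does not qualify. For these three activations, bounds on the matrices, biases and embeddings imply the remaining bounds, after enlarging $B$ by an amount that depends only on $B$ and $L$.

We measure interactions between tokens by finite differences. For strings $u,v$ and a set $T$ of positions, let $u^{T\to v}$ agree with $v$ on $T$ and with $u$ elsewhere. For a function $g$ from strings to a normed space, define
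\[
\Delta_Sg(u;v)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g(u^{T\to v}),
\qquad I_S(g)=\max_{u,v}\norm{\Delta_Sg(u;v)}.
\]
For $\lambda\in(0,1]$, set
\[
[g]_\lambda=\sum_{S\neq\emptyset}\lambda^{|S|}I_S(g),\qquad \norm{g}_\lambda=\max_u\norm{g(u)}+[g]_\lambda .
\]

\section{Robust RLHF}
We first define a distance for text. Let $\diff(u,v)=\{t:u_t\neq v_t\}$.
\begin{definition}[Token-Level Distance]
For distributions $P,Q$ on $V^H$, let $d_\tok(P,Q)$ be the least $\eta\in[0,1]$ for which there is a coupling of $U\sim P$ and $U'\sim Q$ with
\[
\Pro\big(S\subseteq\diff(U,U')\mid U\big)\le\eta^{|S|}\qquad\text{for all nonempty } S\subseteq[H].
\]
\end{definition}
For example, select each position independently with probability $\eta$, and let an adversary who sees the whole text rewrite the selected tokens. The result lies within distance $\eta$, although its TV distance from the source can tend to one whenever $\eta H\to\infty$. The ball of radius one contains all distributions. The distance is not symmetric, but it satisfies the triangle inequality. Indeed, two successive edits change every position of $S$ with probability at most $\sum_{T\subseteq S}\eta_1^{|T|}\eta_2^{|S\setminus T|}=(\eta_1+\eta_2)^{|S|}$.

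We train on a single distribution at distance at most $1/H$ from the source. The \emph{edited source} $\calD_\ed$ draws $U\sim\calD_\src$ and replaces each token independently, with probability $1/H$, by a uniform element of $V$. The label is requested after the edit. Some change of this kind is needed for general sources. If no source prompt starts with a given token, then two rewards that differ only on such prompts produce the same data, however that data is reweighted.

Algorithm~\ref{alg:main} estimates the preference at any $z$ by a weighted average of the labels. Unlike the weights of~\cite{MSR25}, ours depend on $z$ and can be negative. To define them, let
\begin{equation}\label{eq:psi}
c_\lambda=\tfrac12e^{-2/\lambda},\qquad
\psi(w)=-\tfrac\lambda2\log\big(1-(1-e^{-1-2/\lambda})w\big),\qquad
a=\frac{1-e^{-2/\lambda}}{1-e^{-1-2/\lambda}} .
\end{equation}
For $0\le j\le k$, let $\alpha_j$ be the value at $a$ of the degree-$k$ Taylor polynomial of $\psi^j$ at $0$. Let $e_j$ be the $j$-th elementary symmetric polynomial. Once the $\alpha_j$ are known, one evaluation of $\widehat r$ takes $O(NHk)$ arithmetic operations.

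\begin{algorithm}[t]
\caption{Robust Reward Estimation from Edited Comparisons}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Sample size $N$, order $k$, parameters $\lambda$ and $B$, and a fixed response $y_0$.
\FOR{$i=1,\dots,N$}
\STATE Draw $U_i\sim\calD_\src$, edit it to obtain $Z_i\sim\calD_\ed$, and request the label $o_i$ of $Z_i$.
\ENDFOR
\STATE For $z\in V^H$, define
\[
\xi_{it}(z)=\frac{\one\{Z_{it}=z_t\}}{(1-1/H)\one\{U_{it}=z_t\}+1/K}-1,\qquad
q_i(z)=\sum_{j=0}^k\alpha_j\,e_j\big(\xi_{i1}(z),\dots,\xi_{iH}(z)\big).
\]
\STATE Define $\widehat p(z)=\frac1N\sum_{i=1}^Nq_i(z)\,o_i$.
\RETURN $\widehat r(x,y)=\sigma^{-1}(\widehat p(x,y,y_0))$, with $\widehat p$ first clipped to $[\sigma(-2B),\sigma(2B)]$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Our only assumption concerns the true reward. Proofs not given in the text are in Appendix~\ref{sec:proofs}.
\begin{assumption}[Transformer Reward]\label{asn:reward}
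The reward $r^\star$ is the output of a $(B,L)$-transformer on the string $(x,y)$.
\end{assumption}

There are about $H^j/j!$ sets of $j$ positions. The next result shows that their \emph{total} interaction in a transformer is at most $\lambda^{-j}$, with $\lambda$ independent of $H$.
\begin{proposition}\label{prop:transformer}
Let $r$ be the output of a $(B,L)$-transformer and let $\lambda=e^{-36BL}$. Then $[r]_\lambda\le1/4$ and $\norm{\sigma\circ m_r}_\lambda\le2$.
\end{proposition}

Whenever we discuss $(B,L)$-transformers, $\lambda$ has this value. Our main inequality applies to any function with bounded interactions.
\begin{theorem}\label{thm:transfer}
Let $\lambda\in(0,1]$, let $f:V^H\to\R$ satisfy $\norm f_\lambda\le A$, and put $\err(f)=\E_{\calD_\ed}|f|$.
\begin{enumerate}
\item[(a)] If $d_\tok(\calD_\src,\calD)\le\eta$ and $0<\eta\le\lambda/2$, then
\[
\E_\calD|f|\le8A\Big(\frac{\err(f)}A\Big)^{\theta(\eta)},\qquad\text{where }\ \theta(\eta)=\min\Big\{1,\frac{\log(\lambda/(2\eta))}{\log K}\Big\}.
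\]
\item[(b)] For every $z\in V^H$,
\[
|f(z)|\le\frac{2A}{c_\lambda}\Big(\frac{\err(f)}A\Big)^{c_\lambda/(2\log K)}.
\]
\item[(c)] Suppose that $\calD_\src(u')\ge\kappa\,\calD_\src(u)$ whenever $u$ and $u'$ differ in one token, for some $\kappa\in(0,1]$. Then (a) and (b) also hold with $\calD_\src$ in place of $\calD_\ed$ and $K/\kappa$ in place of $K$.
\end{enumerate}
\end{theorem}
Use (a) for $\eta\le\lambda^2/8$ and (b) for larger $\eta$. For fixed $\lambda$, this gives the exponent $\Omega(\min\{1,\log(2/\eta)/\log K\})$ at every radius. The large constant $1/c_\lambda$ does not appear in (a). For fixed $|V|$ and $\eta=H^{-\gamma}$ with $0<\gamma<1$, the exponent $\theta(\eta)$ tends to $\gamma$ for every fixed $B$ and $L$. By (c), some sources need no edits at all. A hidden Markov source whose emission probabilities are at least $\kappa$ is an example.

The idea behind (b) is to move each token of a source string to the corresponding token of $z$ with probability $\zeta$. The mean of $f$ on the result is a polynomial $G(\zeta)$ with $G(1)=f(z)$. Its $j$-th coefficient involves at most $j$ edits, so it is at most $4K^j\err(f)$ in absolute value. The degree of $G$ can be as large as $H$. However, $|G|\le A$ on a complex neighborhood of $[0,1]$ whose width does not depend on $H$. As a result, the first $O(\log(1/\varepsilon))$ coefficients determine $G(1)$ to within $\varepsilon$.

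\subsubsection{Robust Reward Estimation}
We first apply the inequality to a trained reward model. The training method is irrelevant.
\begin{theorem}\label{thm:reward}
Suppose Assumption~\ref{asn:reward} holds. There is a constant $C=C(B,L)$ such that every $(B,L)$-transformer $r$ satisfies
\[
\max_z|m_r(z)-m_{r^\star}(z)|\le C\,\calE(r;\calD_\ed)^{c_\lambda/(4\log K)}
\]
and, for $0<\eta\le\lambda/2$,
\[
\sup_{\calD:\,d_\tok(\calD_\src,\calD)\le\eta}\calE(r;\calD)\le C\,\calE(r;\calD_\ed)^{\theta(\eta)/2}.
\]
\end{theorem}
For instance, let $\mathcal R$ be a finite class of $(B,L)$-transformers that contains $r^\star$. By Hoeffding's inequality, maximum likelihood over $\mathcal R$ has excess loss $O(B\sqrt{\log(2|\mathcal R|/\delta)/N})$ with probability $1-\delta$. So $K^{O(\log(1/\varepsilon))}\log(2|\mathcal R|/\delta)$ edited comparisons give accuracy $\varepsilon$ everywhere. At radius $\eta$, it suffices to take $O((C/\varepsilon)^{4/\theta(\eta)}\log(2|\mathcal R|/\delta))$.

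Algorithm~\ref{alg:main} needs no nonconvex optimization, and its guarantee does not depend on the number of parameters.
\begin{theorem}\label{thm:algorithm}
Suppose $\norm{p^\star}_\lambda\le2$, as is the case under Assumption~\ref{asn:reward}. For $\varepsilon,\delta\in(0,1)$, run Algorithm~\ref{alg:main} with
\[
k=\Big\lceil\frac1{c_\lambda}\log\frac4{c_\lambda\varepsilon}\Big\rceil,\qquad
N\ge\frac{32K^{4k}}{\varepsilon^2}\log\frac{2|V|^H}\delta .
\]
Then $\max_z|\widehat p(z)-p^\star(z)|\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}
This theorem does not use the Bradley--Terry form, and its hypothesis is preserved under mixtures. It therefore covers a population of annotators who each have their own $(B,L)$-transformer reward.

\subsubsection{Robust Policy Optimization}
With a uniformly accurate reward, the ordinary second stage is already robust. Since $\pi_r$ is optimal for $r$ on each prompt,
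\begin{equation}\label{eq:regret}
\reg(\pi_r;x)\le\E_{\pi_{r^\star}(\cdot|x)}[r^\star-r]-\E_{\pi_r(\cdot|x)}[r^\star-r]\le\max_z|m_r(z)-m_{r^\star}(z)|.
\end{equation}
\begin{corollary}\label{cor:policy}
Suppose Assumption~\ref{asn:reward} holds and $\varepsilon,\delta\in(0,1/2)$. There is a constant $C=C(B,L)$ such that $N=K^{C\log(1/\varepsilon)}\log(1/\delta)$ edited comparisons suffice for the following. With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\reg(\pi_{\widehat r};x)\le\varepsilon\qquad\text{for every prompt $x$, every $\pi_\tref$ and every $\beta\ge0$.}
\]
In particular, $\gap_\rho(\pi_{\widehat r})\le\varepsilon$ for all $\rho\in[0,1]$ at once. The same holds for any other ambiguity set of prompt distributions.
\end{corollary}
\begin{proof}
On $[\sigma(-2B),\sigma(2B)]$, the function $\sigma^{-1}$ is $4e^{2B}$-Lipschitz. Apply Theorem~\ref{thm:algorithm} with accuracy $\varepsilon/(8e^{2B})$. Then $\widehat r(x,y)$ is within $\varepsilon/2$ of $r^\star(x,y)-r^\star(x,y_0)$ everywhere, so all margins are correct to within $\varepsilon$. Now use~\eqref{eq:regret}. An inequality between values that holds on each prompt is preserved by expectations and by infima over distributions.
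\end{proof}
For $\beta>0$, rejection sampling draws from $\pi_{\widehat r}$ with at most $e^{4B/\beta}$ proposals from $\pi_\tref$ in expectation. The case $\beta=0$ shows that even unrestricted maximization of $\widehat r$ loses at most $\varepsilon$ in true reward.

\section{Robust Direct Preference Optimization}
DPO~\cite{RSM23} minimizes the logistic loss of the implicit reward $r_\pi=\beta\log(\pi/\pi_\tref)$, where $\beta>0$. Call $\pi$ a \emph{$(B,L)$-policy} if its token at position $t$ is drawn from the softmax of logits $w_v^\top h_{t-1}\in[-B,B]$, $v\in V$. Here $\norm{w_v}\le B$, and $h$ is the last sequence of a causally masked $(B,L)$-transformer.
\begin{theorem}\label{thm:dpo}
Suppose Assumption~\ref{asn:reward} holds, and let $\pi$ and $\pi_\tref$ be $(B,L)$-policies. There is a constant $C=C(B,L)$ such that
\[
\max_x\reg(\pi;x)\le C(1+\beta H_y)\,\calE(r_\pi;\calD_\ed)^{c_\lambda/(4\log K)} .
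\]
\end{theorem}
This guarantee concerns the trained policy itself. When $\beta H_y=O(1)$, an excess DPO loss of $K^{-O(\log(1/\varepsilon))}$ gives regret $\varepsilon$ on every prompt. For constant $\beta$, the requirement is $K^{-O(\log(H/\varepsilon))}$. The excess loss is measured against $r^\star$, so it includes the approximation error of the policy class.

\section{Lower Bounds}
We now let the learner choose each comparison freely, based on all earlier labels. This includes every method that samples, edits or reweights source data. Let $n=\lfloor(H_x-1)/2\rfloor$.
\begin{theorem}\label{thm:lower}
Let $B\ge4$, $\rho\in(0,1]$ and $\beta\in[0,1]$, and let $k$ be even with $2\le k\le\rho n/300$. There is a reference policy for which the following holds. For every source $\calD_\src$ and every algorithm that uses $N\le\frac1{16}(n/k)^k$ comparisons, there is a causal $(B,6)$-transformer $r^\star$ of width two on which the output $\widehat\pi$ satisfies
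\[
\E\big[\gap_\rho(\widehat\pi)\big]\ge\frac\rho{16}\exp\big(-10k\,e^{-B/2}\big).
\]
\end{theorem}
The construction hides a string $s$. The reward depends on the fraction $\mu$ of prompt tokens that agree with $s$. It has a zero of order $k$ at $\mu=1/2$, near which almost all queries land, and it is large at $\mu=1$. A Cauchy integral expresses this function as an average of attention outputs, with total weight independent of $k$.

Suppose that $H_x\ge H/2$ and $|V|\le H^{O(1)}$, and fix $\rho\in(0,1]$, $\beta\in[0,1]$ and $L\ge6$. Let $N^\star(\varepsilon)$ be the number of comparisons needed to guarantee $\E[\gap_\rho]\le\varepsilon$ under Assumption~\ref{asn:reward}.
\begin{corollary}\label{cor:tight}
There is $\varepsilon_0=\varepsilon_0(\rho)>0$ such that the following hold as $H\to\infty$.
\begin{enumerate}
\item If $B$ is fixed and $e^{-\sqrt H}\le\varepsilon\le\varepsilon_0$, then $N^\star(\varepsilon)=H^{\Theta(\log(1/\varepsilon))}$.
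\item If $B\to\infty$, then $N^\star(\varepsilon_0)=H^{\omega(1)}$. If $B\ge2\log H$, then $N^\star(\varepsilon_0)=e^{\Omega(H)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The regret of $\pi_{\widehat r}$ is always at most $6B$, by~\eqref{eq:regret}. So Corollary~\ref{cor:policy}, with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(12B)$, gives the upper bound. For the lower bounds, take the largest even $k$ that is at most both $\rho n/300$ and $\frac1{20}e^{B/2}\log(1/\varepsilon)$. For small $\varepsilon_0$ we have $k\ge2$, and the bound of Theorem~\ref{thm:lower} is at least $\rho\sqrt\varepsilon/16>\varepsilon$. Hence $N^\star(\varepsilon)\ge\frac1{16}(n/k)^k$, which gives each claim.
\end{proof}
Thus, for fixed $B$, random edits are as good as any adaptive design of comparisons, up to a constant factor in the exponent. The same functions show that the exponent in Theorem~\ref{thm:transfer} has the right order at each radius.
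\begin{proposition}\label{prop:sharp}
Let $n\ge1$. There is a source such that, for every $\eta\in(0,1]$ and every even $k\ge2$, some margin $f$ of a $(4,6)$-transformer and some $\calD$ with $d_\tok(\calD_\src,\calD)\le\eta$ satisfy
\[
\err(f)\le2(k/n)^{k/2}\qquad\text{and}\qquad\E_\calD|f|\ge2(\eta/8)^k .
\]
\end{proposition}
Take $k\sim\sqrt n$. An inequality $\E_\calD|f|\le C\,\err(f)^\theta$ with $\theta\le1$ and $C$ independent of $H$ then forces $\theta\le(4+o(1))\log(8/\eta)/\log n$.

Some condition on the activation is also needed, as in~\cite{DM23}. With ReLU, the proof of Theorem~\ref{thm:lower} can use $g(\mu)=\max\{4\mu-3,0\}$. Then $g(1)=1$ and $\E_s\,g^2\le e^{-n/8}$, so constant accuracy requires $e^{\Omega(n)}$ comparisons at fixed norms.

\section{Conclusion}
For bounded transformer rewards, robustness to every prompt shift costs $H^{\Theta(\log(1/\varepsilon))}$ comparisons. One random edit per comparison attains this rate from any source, and smaller shifts cost less by an amount that the token-level distance quantifies.

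The results have limitations. They require the true preferences to have bounded interactions, including on edited text, and they compare strings of one fixed length. The constants are too large to give useful all-prompt bounds for current models, and we report no experiments. At fixed depth, the best constant in the exponent lies between $e^{\Omega(B)}$ and $\exp(e^{O(B)})$, and we leave this gap open. It would also be useful to measure the interactions of trained reward models, since Theorem~\ref{thm:transfer} depends on the model only through them.

\appendix
\section{Missing Proofs}\label{sec:proofs}
For a function $g$ on strings and two strings $u,v$, define the multilinear polynomial
\[
F_{u,v}(w)=\sum_S\Delta_Sg(u;v)\prod_{t\in S}w_t .
\]
By M\"obius inversion, its value at the indicator vector of $T$ is $g(u^{T\to v})$. So for $w$ in the unit cube, $F_{u,v}(w)$ is the mean of $g(u^{T\to v})$ when $T$ contains each $t$ independently with probability $w_t$. The mixed derivative $\partial_SF_{u,v}$ is multilinear in the coordinates outside $S$. At the indicator vector of a set $T$ disjoint from $S$, it equals $\Delta_Sg(u^{T\to v};v)$. Hence
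\begin{equation}\label{eq:derivative}
\norm{\partial_SF_{u,v}(w)}\le I_S(g)\qquad\text{for all $w$ in the unit cube.}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:transformer}}
\begin{lemma}\label{lem:chain}
Let $g$ take values in a convex subset $\Omega$ of a finite-dimensional normed space. Let $\Phi$ be smooth near $\Omega$, and suppose that its $n$-th derivative, as an $n$-linear map, has norm at most $n!\,M^n$ on $\Omega$ for every $n\ge1$. If $[g]_\lambda\le1/(2M)$, then $[\Phi\circ g]_\lambda\le2M[g]_\lambda$.
\end{lemma}
\begin{proof}
Fix $u,v$ and $S\ne\emptyset$. The polynomial $F=F_{u,v}$ maps the unit cube into $\Omega$. Set its coordinates outside $S$ to zero. The fundamental theorem of calculus and the chain rule give
\[
\Delta_S(\Phi\circ g)(u;v)=\int_{[0,1]^S}\partial_S(\Phi\circ F)
=\int_{[0,1]^S}\ \sum_{\{T_1,\dots,T_n\}}D^n\Phi(F)\big[\partial_{T_1}F,\dots,\partial_{T_n}F\big],
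\]
where the sum is over unordered partitions of $S$ into nonempty sets. A partition into $n$ sets has $n!$ orderings. By~\eqref{eq:derivative},
\[
I_S(\Phi\circ g)\le\sum_{n\ge1}M^n\sum_{(T_1,\dots,T_n)}\ \prod_{i=1}^nI_{T_i}(g),
\]
where the inner sum is now over ordered partitions of $S$. Multiply by $\lambda^{|S|}=\prod_i\lambda^{|T_i|}$, sum over $S$, and drop the requirement that the $T_i$ be disjoint. This yields $[\Phi\circ g]_\lambda\le\sum_{n\ge1}(M[g]_\lambda)^n\le2M[g]_\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transformer}]
Give a pair of vectors the sum of their norms, so that $[(g,g')]_\lambda\le[g]_\lambda+[g']_\lambda$. The following \emph{elementary maps} satisfy the hypothesis of Lemma~\ref{lem:chain} with $M=e^{3B}$.
\begin{itemize}
\item Affine maps whose matrices have norm at most $B$.
\item Bilinear maps of norm at most $B$, on arguments of norm at most $e^{2B}$. The first derivative is bounded by $Be^{2B}$, the second by $B$, and the others vanish.
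\item The activation. Its $n$-th derivative sends $(b_1,\dots,b_n)$ to $\mathrm{act}^{(n)}(g)\odot b_1\odot\dots\odot b_n$. This vector has norm at most $n!B^n\prod_i\norm{b_i}$ in every dimension.
\item The scalar functions $e^u$ on $[-B,B]$, $1/u$ and $\log u$ on $[e^{-B},e^B]$, and $(1+u)^{-1/2}$ on $[0,\infty)$.
\end{itemize}
So if each input of an elementary map has seminorm at most $\omega\le1/(4M)$, then its output has seminorm at most $4M\omega$. Also, a convex combination of functions of seminorm at most $\omega$, with weights that do not depend on the string, has seminorm at most $\omega$. This second fact is why the length does not enter.

An embedding depends on one token, so its seminorm is at most $2B\lambda$. Every other operation consists of such convex combinations and at most four successive rounds of elementary maps. For attention, the rounds are as follows.
\begin{enumerate}
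\item Compute the logits $\ell_{ts}=g_t^\top M_{ts}g_s$.
\item Compute $e^{\ell_{ts}}$.
\item Compute $e^{\ell_{ts}}g_s$ and the reciprocal of $\sum_sp_{ts}e^{\ell_{ts}}$.
\item Multiply this reciprocal by $\sum_sp_{ts}e^{\ell_{ts}}g_s$.
\end{enumerate}
Normalization takes three rounds, and the remaining operations take one. By induction, every quantity computed within $i\le4L+3$ rounds has seminorm at most
\begin{equation}\label{eq:rounds}
2B\lambda(4M)^i\le2B(4M)^{-2}\le\frac1{4M}.
\end{equation}
Here we used $4M\le e^{4B}$, which gives $\lambda\le(4M)^{-9L}\le(4M)^{-4L-5}$. In particular, $[r]_\lambda\le1/4$ and $[m_r]_\lambda\le1/2$.

Finally, $|\sigma|\le1$ on the strip $|\mathrm{Im}\,u|\le1$, so $|\sigma^{(n)}|\le n!$ on $\R$. Lemma~\ref{lem:chain} with $M=1$ gives $[\sigma\circ m_r]_\lambda\le1$, and hence $\norm{\sigma\circ m_r}_\lambda\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}
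For a distribution $P$ on $V^H$, a target $z$ and a real function $f$, define
\begin{equation}\label{eq:G}
G(\zeta)=\sum_jG_j\zeta^j,\qquad G_j=\E_{U\sim P}\sum_{|S|=j}\Delta_Sf(U;z).
\end{equation}
Thus $G(\zeta)=\E\,F_{U,z}(\zeta,\dots,\zeta)$, where $F$ is built from $f$. In particular, $G(1)=f(z)$.

\begin{lemma}\label{lem:extrapolation}
For every $k\ge0$, the coefficients $\alpha_0,\dots,\alpha_k$ lie in $[0,1]$, and
\[
\Big|f(z)-\sum_{j=0}^k\alpha_jG_j\Big|\le\frac{\norm f_\lambda}{c_\lambda}\,e^{-c_\lambda(k+1)}.
\]
\end{lemma}
\begin{proof}
Let $\zeta_0\in[0,1]$ and let $h$ be complex with $|h|\le\lambda$. Expand $F_{U,z}$ around $(\zeta_0,\dots,\zeta_0)$ and use~\eqref{eq:derivative}. This gives
\begin{equation}\label{eq:strip}
|G(\zeta_0+h)|\le\sum_S|h|^{|S|}I_S(f)\le\norm f_\lambda .
\end{equation}
For $|w|\le1$, the argument of the logarithm in~\eqref{eq:psi} has positive real part and modulus in $[e^{-1-2/\lambda},2]$. Hence
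\[
-\lambda/2\le\mathrm{Re}\,\psi(w)\le1+\lambda/2,\qquad|\mathrm{Im}\,\psi(w)|\le\pi\lambda/4 .
\]
Since $\frac14+\frac{\pi^2}{16}<1$, the point $\psi(w)$ is within distance $\lambda$ of $[0,1]$. We also have $\psi(0)=0$, $\psi(a)=1$ and $1-a\ge(1-e^{-1})e^{-2/\lambda}\ge c_\lambda$.

Write $G(\psi(w))=\sum_ib_iw^i$. By~\eqref{eq:strip} and Cauchy's estimate, $|b_i|\le\norm f_\lambda$. Since $f(z)=G(\psi(a))$,
\[
\Big|f(z)-\sum_{i\le k}b_ia^i\Big|\le\norm f_\lambda\frac{a^{k+1}}{1-a}\le\frac{\norm f_\lambda}{c_\lambda}e^{-c_\lambda(k+1)}.
\]
The function $\psi^j$ vanishes to order $j$ at $0$, so $\sum_{i\le k}b_ia^i=\sum_{j\le k}\alpha_jG_j$. The Taylor coefficients of $\psi$ are nonnegative, so $0\le\alpha_j\le\psi(a)^j=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Write $\err=\err(f)$, so that $\err\le A$. Since $\calD_\ed$ has full support, we may assume $\err>0$. Define
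\[
J_j(u)=\sum_{|S|=j}\max_v|\Delta_Sf(u;v)|,\qquad R(u)=\sum_{u'}K^{-|\diff(u,u')|}\,|f(u')| .
\]
The edit turns $u$ into $u'$ with probability at least $(1-1/H)^HK^{-|\diff(u,u')|}$, and $(1-1/H)^H\ge1/4$. Therefore
\begin{equation}\label{eq:R}
\E_{\calD_\src}R\le4\,\err .
\end{equation}
The difference $\Delta_Sf(u;v)$ vanishes unless $S\subseteq\diff(u,v)$. In that case it is a signed sum of values $f(u')$ at distinct strings with $\diff(u,u')\subseteq S$. A set of size $i\le j$ lies in at most $K^{j-i}$ sets of size $j$. Hence $J_j(u)\le K^jR(u)$. We also have $J_j(u)\le A\lambda^{-j}$ by the definition of the norm. Together,
\begin{equation}\label{eq:J}
\E_{\calD_\src}J_j\le\min\{4K^j\err,\ A\lambda^{-j}\}.
\end{equation}

\emph{Part (a).} Let $(U,U')$ be a coupling that witnesses $d_\tok(\calD_\src,\calD)\le\eta$. We have $f(U')=\sum_{S\subseteq\diff(U,U')}\Delta_Sf(U;U')$. Bound each term by its maximum over the second argument and condition on $U$. With $\theta=\theta(\eta)$, this gives
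\[
\E_\calD|f|\le\sum_j\eta^j\,\E_{\calD_\src}J_j\le\sum_j\eta^j(4K^j\err)^\theta(A\lambda^{-j})^{1-\theta}
\le4A\Big(\frac\err A\Big)^\theta\sum_j\Big(\frac{\eta K^\theta}\lambda\Big)^j .
\]
By the choice of $\theta$, we have $\eta K^\theta/\lambda\le1/2$. So the last sum is at most $2$.

\emph{Part (b).} Take $P=\calD_\src$ in~\eqref{eq:G}. By~\eqref{eq:J}, $|G_j|\le4K^j\err$. Lemma~\ref{lem:extrapolation} gives
\[
|f(z)|\le8K^k\err+\frac A{c_\lambda}e^{-c_\lambda(k+1)} .
\]
Choose $k=\lfloor\log(A/\err)/(2\log K)\rfloor$. The first term is then at most $8A(\err/A)^{1/2}$, and the second is at most $(A/c_\lambda)(\err/A)^{c_\lambda/(2\log K)}$. The claim follows because $8\le1/c_\lambda$ and $c_\lambda\le\log K$.

\emph{Part (c).} The edited source was used only for its full support and in~\eqref{eq:R}. The source now has full support. Define $R$ with $K/\kappa$ in place of $K$. Since $\calD_\src(u)\le\kappa^{-|\diff(u,u')|}\calD_\src(u')$,
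\[
\E_{\calD_\src}R\le\sum_{u'}\calD_\src(u')|f(u')|\sum_uK^{-|\diff(u,u')|}=\Big(1+\frac{|V|-1}K\Big)^H\E_{\calD_\src}|f|\le4\,\E_{\calD_\src}|f| .
\]
The rest of the proof is unchanged.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:reward} and~\ref{thm:dpo}}
\begin{lemma}\label{lem:loss}
Let $|r^\star|\le B$, let $r$ be any reward, and put $f=m_r-m_{r^\star}$. If $\calE(r;\calD_\ed)\le1$, then $\err(f)\le C_B\sqrt{\calE(r;\calD_\ed)}$, where $C_B\ge1$ depends only on $B$.
\end{lemma}
\begin{proof}
Let $\ell(u)=\log(1+e^u)$ and $m=m_{r^\star}(z)$. The excess loss at $z$ is $\ell(m+f)-\ell(m)-\ell'(m)f$. Put $b=\sigma'(2B+1)/2$. Since $|m|\le2B$, Taylor's theorem bounds this excess from below by $bf^2$ when $|f|\le1$. By convexity, it is at least $b|f|$ when $|f|>1$. Split the expectation into these two cases and apply Cauchy--Schwarz to the first. With $\calE=\calE(r;\calD_\ed)$, we obtain $\err(f)\le\sqrt{\calE/b}+\calE/b$.
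\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reward}]
By Proposition~\ref{prop:transformer}, $f=m_r-m_{r^\star}$ has $\norm f_\lambda\le A:=4B+1$. The logistic loss is $1$-Lipschitz, so $\calE(r;\calD)\le\E_\calD|f|$. If $\calE(r;\calD_\ed)>1$, both claims follow from $|f|\le A$. Otherwise, substitute Lemma~\ref{lem:loss} into parts (b) and (a) of Theorem~\ref{thm:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dpo}]
For a $(B,L)$-policy and a response position $t$ of the string $u=(x,y)$,
\[
\log\pi(u_t\mid u_{<t})+\log|V|=w_{u_t}^\top h_{t-1}-\log\Big(\frac1{|V|}\sum_ve^{w_v^\top h_{t-1}}\Big).
\]
The vector $w_{u_t}$ is an embedding. Each term on the right is at most $B$ in absolute value and is computed within $4L+3$ rounds. By~\eqref{eq:rounds}, the right side has $\lambda$-norm at most $2B+1/2$. The constant $\log|V|$ cancels between $\pi$ and $\pi_\tref$, so $\norm{r_\pi}_\lambda\le\beta H_y(4B+1)$.

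It follows that $f=m_{r_\pi}-m_{r^\star}$ has $\norm f_\lambda\le A:=10B(1+\beta H_y)$. The policy $\pi$ is optimal for the reward $r_\pi$, so~\eqref{eq:regret} bounds its regret by $\max|f|$. If $\calE(r_\pi;\calD_\ed)>1$, use $|f|\le A$. Otherwise, apply Lemma~\ref{lem:loss} and Theorem~\ref{thm:transfer}(b), noting that $A\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}
\begin{proof}
Fix $z$ and drop the sample index. Given $U$, the tokens $Z_t$ are independent, with laws $\nu_t(v)=(1-1/H)\one\{U_t=v\}+1/K$. Regard $\xi_t$ as a function of the value $v$ of $Z_t$. Then
\[
\nu_t(v)(1+\zeta\xi_t)=(1-\zeta)\nu_t(v)+\zeta\one\{v=z_t\}.
\]
So for $\zeta\in[0,1]$, weighting by $\prod_t(1+\zeta\xi_t)$ has the same effect as moving each token of $Z$ to $z_t$ with probability $\zeta$. The label has mean $p^\star(Z)$ given $(U,Z)$. Therefore
\[
\E\Big[o\prod_t(1+\zeta\xi_t)\Big]=G(\zeta),
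\]
where $G$ is the polynomial~\eqref{eq:G} for $f=p^\star$ and $P=\calD_\ed$. Comparing coefficients gives $\E[o\,e_j(\xi)]=G_j$. By Lemma~\ref{lem:extrapolation} and the choice of $k$,
\[
|\E\,\widehat p(z)-p^\star(z)|\le\frac2{c_\lambda}e^{-c_\lambda(k+1)}\le\frac\varepsilon2 .
\]
We have $|\xi_t|\le K$, so $|e_j(\xi)|\le(HK)^j\le K^{2j}$ and $|q(z)|\le2K^{2k}$. Hoeffding's inequality gives
\[
\Pro\Big(|\widehat p(z)-\E\,\widehat p(z)|>\frac\varepsilon2\Big)\le2\exp\Big(-\frac{N\varepsilon^2}{32K^{4k}}\Big)\le\frac\delta{|V|^H}.
\]
A union bound over $z$ completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:sharp}}
Let $T_0=1/(1-e^{-B})$, so that $1<T_0<1.02$. For even $k\ge2$ and $\mu\in\mathbb C\setminus[T_0,\infty)$, define, with principal square roots,
\begin{equation}\label{eq:phi}
\varphi(\mu)=\frac{\sqrt{T_0-1/2}-\sqrt{T_0-\mu}}{\sqrt{T_0-1/2}+\sqrt{T_0-\mu}}
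=\frac{\mu-1/2}{\big(\sqrt{T_0-1/2}+\sqrt{T_0-\mu}\big)^2},\qquad g=\varphi^k,\qquad \Gamma=g(1).
\end{equation}
The function $\varphi$ is holomorphic, and $|\varphi|<1$ because $\sqrt{T_0-\mu}$ has positive real part. On $[0,1]$, the denominator of the second expression lies in $[1/2,4]$. Hence
\begin{equation}\label{eq:phi-bounds}
\tfrac14|\mu-\tfrac12|\le|\varphi(\mu)|\le|2\mu-1|\qquad(0\le\mu\le1).
\end{equation}
Next, $\varphi(1)=(1-q)/(1+q)$, where $q^2=(T_0-1)/(T_0-1/2)\le2e^{-B}$. As $q\le1/5$, we get $\varphi(1)\ge e^{-3q}\ge\exp(-5e^{-B/2})\ge1/2$. Moreover, $\varphi$ is increasing on $[0,1]$ and $\varphi(0)\ge-1/2$. Therefore
\begin{equation}\label{eq:Gamma}
0\le g\le\Gamma\le1\ \text{ on }[0,1],\qquad\Gamma^2\ge\exp(-10k\,e^{-B/2})\ge e^{-1.4k}.
\end{equation}

Fix a surjection $\chi:V\to\{-1,1\}$. For a response $y$, write $\chi(y)$ for the sign of its last token. For $s\in\{-1,1\}^n$ and $\iota\in\{-1,1\}$, define
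\[
\mu_s(x)=\frac1n\sum_{t=1}^n\one\{\chi(x_t)=s_t\},\qquad r_{s,\iota}(x,y)=g(\mu_s(x))\,\big(\iota\chi(y)-1\big).
\]
For fixed $x$ and uniform $s$, the quantity $2\mu_s(x)-1$ is a mean of $n$ independent uniform signs. Its even moments are at most those of a Gaussian with variance $1/n$. With~\eqref{eq:phi-bounds}, this gives
\begin{equation}\label{eq:moment}
\E_s\,g(\mu_s(x))^2\le\frac{(2k-1)!!}{n^k}\le\Big(\frac kn\Big)^k\qquad\text{for every $x$.}
\end{equation}

\begin{lemma}\label{lem:realize}
Each $r_{s,\iota}$ is the output of a causal $(B,6)$-transformer of width two.
\end{lemma}
\begin{proof}
For $\tau\in[0,B]$, let $h_\tau(\mu)=\mu e^{-\tau}/(\mu e^{-\tau}+1-\mu)$. For $\tau>0$ and $T=1/(1-e^{-\tau})$, we have
\[
h_\tau(\mu)=\frac{\mu(T-1)}{T-\mu},\qquad\abs{\frac{d\tau}{dT}}=\frac1{T(T-1)} .
\]
Let $\mu\in(0,1]$. Integrate $g(w)\mu/(w(w-\mu))$ over the boundary of a large disc slit along $[T_0,\infty)$. The residues sum to $g(\mu)-g(0)$. The integral over the circle tends to zero because $|g|\le1$. The boundary values of $g$ on the two sides of the slit are continuous and conjugate. Hence
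\[
g(\mu)-g(0)=\frac1\pi\int_{T_0}^\infty\mathrm{Im}\,g(T+i0)\,\frac{\mu\,dT}{T(T-\mu)}
=\frac1\pi\int_0^B\mathrm{Im}\,g(T(\tau)+i0)\;h_\tau(\mu)\,d\tau .
\]
Since $|\mathrm{Im}\,g|\le1$, the vector $\frac\pi B(g(j/n)-g(0))_{j=1}^n$ lies in the convex hull of the compact set $\{\pm(h_\tau(j/n))_{j=1}^n:\tau\in[0,B]\}\subset\R^n$. By Carath\'eodory's theorem, there are a probability vector $(p_i)_{i\le n+1}$, signs $\varsigma_i$ and numbers $\tau_i\in[0,B]$ such that
\[
g(\mu)=\sum_{i=1}^{n+1}p_i\Big(g(0)+\frac B\pi\,\varsigma_i\,h_{\tau_i}(\mu)\Big)\qquad\text{for }\mu\in\{0,\tfrac1n,\dots,1\}.
\]
The case $\mu=0$ holds because $h_\tau(0)=0$.

Recall that $2n+1\le H_x$. The six operations are as follows. At positions that are not mentioned, an attention head attends to its own position with zero logits, and an affine map or embedding outputs zero.
\begin{enumerate}
\item Embed position $t\le n$ as $(1,\one\{\chi(x_t)=s_t\})$, and each later position as $(1,0)$.
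\item For $i\le n+1$, let position $n+i$ attend to positions $1,\dots,n$ with uniform base weights. Use the matrix whose only nonzero entry is $-\tau_i$, in place $(1,2)$. The output is $(1,h_{\tau_i}(\mu_s(x)))$.
\item At position $n+i$, map this output to the scalar $g(0)+\frac B\pi\varsigma_ih_{\tau_i}(\mu_s(x))$. Its absolute value is at most $1+B/\pi\le B$.
\item Let the last position attend to the positions $n+i$ with base weights $p_i$ and zero logits. The output is $g(\mu_s(x))$.
\item Embed the last token as the scalar $\iota\chi(y)-1$.
\item Multiply the last two sequences.
\end{enumerate}
All bounds of Definition~\ref{def:transformer} hold, and no position attends to a later one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\pi_\tref$ give each value of $\chi(y)$ probability $1/2$ on every prompt. Draw $(s,\iota)$ uniformly and set $r^\star=r_{s,\iota}$. For each $s$, fix a prompt $x^s$ with $\mu_s(x^s)=1$. Consider the event
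\[
W_{s,\iota}=\Big\{\iota\,\E_{y\sim\widehat\pi(\cdot|x^s)}\chi(y)\le0\Big\}.
\]

\emph{Step 1: the event is likely.} Let $\Pro_{s,\iota}$ be the law of the transcript and output under $r_{s,\iota}$, and let $\Pro_0$ be their law under the zero reward. A query $(x,y,y')$ has margin $m$ with $|m|\le2g(\mu_s(x))$. The KL divergence of a fair coin from the law of its label is
\[
\log\cosh(m/2)\le m^2/8\le g(\mu_s(x))^2/2 .
\]
Under $\Pro_0$, the law of the queries does not depend on $s$. The chain rule and~\eqref{eq:moment} therefore give
\[
\E_{s,\iota}\,\mathrm{KL}(\Pro_0\,\|\,\Pro_{s,\iota})\le\frac N2\Big(\frac kn\Big)^k\le\frac1{32}.
\]
By the inequalities of Pinsker and Jensen, the mean TV distance is at most $1/8$. For each $s$, at least one of $W_{s,1}$ and $W_{s,-1}$ occurs. Hence $\E_{s,\iota}\Pro_{s,\iota}(W_{s,\iota})\ge\frac12-\frac18=\frac38$.

\emph{Step 2: the event is costly.} Let $\Lambda_\beta(u)=\beta\log\cosh(u/\beta)$, with $\Lambda_0(u)=|u|$. The optimal value on $x$ is $v^\star(x)=\Lambda_\beta(g)-g$, where $g=g(\mu_s(x))$. The function $\Lambda_\beta(u)-u$ is nonincreasing. By~\eqref{eq:Gamma},
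\[
-g(\mu_s(x))\le v^\star(x)\le0,\qquad v^\star(x)\ge\Lambda_\beta(\Gamma)-\Gamma .
\]
Every distribution in the TV ball is at most $\calD_\src$ plus a positive measure of mass at most $\rho$. Writing $\bar g_s=\E_{\calD_\src}\,g(\mu_s(x))$, we obtain
\[
\sup_\pi v_\tv(\pi)\ge-\bar g_s+\rho\big(\Lambda_\beta(\Gamma)-\Gamma\big).
\]
On $W_{s,\iota}$ we have $v(\widehat\pi;x^s)\le-\Gamma$, and all other values are nonpositive. The distribution that mixes $\calD_\src$ with a point mass of weight $\rho$ at $x^s$ lies in the ball. It shows that $v_\tv(\widehat\pi)\le-\rho\Gamma$ on this event. Since the gap is always nonnegative,
\[
\gap_\rho(\widehat\pi)\ge\rho\,\Lambda_\beta(\Gamma)\,\one\{W_{s,\iota}\}-\bar g_s .
\]

\emph{Step 3: averaging.} The function $\Lambda_\beta$ is nonincreasing in $\beta$, so $\Lambda_\beta(\Gamma)\ge\log\cosh\Gamma\ge\Gamma^2/3$. By~\eqref{eq:moment}, \eqref{eq:Gamma} and $2\le k\le\rho n/300$,
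\[
\E_s\,\bar g_s\le\Big(\frac kn\Big)^{k/2}\le\Gamma^2\Big(\frac{e^{2.8}k}n\Big)^{k/2}\le\frac{\rho\,\Gamma^2}{16}.
\]
The expected gap, averaged over $(s,\iota)$, is thus at least $\rho\Gamma^2/8-\rho\Gamma^2/16=\rho\Gamma^2/16$. Some pair $(s,\iota)$ attains this bound. Lemma~\ref{lem:realize} and~\eqref{eq:Gamma} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Take $B=4$. Under $\calD_\src$, let $\chi(x_1),\dots,\chi(x_n)$ be independent uniform signs, and let the responses be fixed, with $\chi(y)=1$ and $\chi(y')=-1$. By~\eqref{eq:moment}, some $s$ satisfies $\E_{\calD_\ed}\,g(\mu_s(x))\le(k/n)^{k/2}$. Let $f$ be the margin of $r_{s,1}$. Since $|f|\le2g(\mu_s(x))$, the first claim follows.

Obtain $\calD$ from $\calD_\src$ by overwriting each $x_t$, $t\le n$, independently with probability $\eta$, by a token of sign $s_t$. Then $d_\tok(\calD_\src,\calD)\le\eta$ and $\E_\calD\,\mu_s=(1+\eta)/2$. The responses are unchanged, so $f=2g(\mu_s(x))$ under $\calD$. Jensen's inequality and~\eqref{eq:phi-bounds} give
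\[
\E_\calD|f|\ge2\big(\E_\calD|\varphi(\mu_s)|\big)^k\ge2(\eta/8)^k.\qedhere
\]
\end{proof}

\end{document}
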